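# An Approximation Scheme for Least Inferable Stationary Policies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that works under observation may want to complete its task while revealing little about its policy. Karabag, Ornik, and Topcu measure what is revealed by the expected total information, and minimize it over the stationary policies of a Markov decision process under a reachability constraint. Their convex program requires that no unobserved maximal end component can be left. Otherwise they use an exponential search. We remove this assumption. For every $\varepsilon>0$, we compute a stationary policy whose information is at most $1+\varepsilon$ times the optimum and whose failure probability is at most $1+\varepsilon$ times the permitted one. Given the $N$ minimal unobserved end components that lie in the non-closed maximal ones, the running time is $(N+1)^{O(\varepsilon^{-3})}$ times a polynomial. The earlier assumption is the case $N=0$. We obtain a polynomial-time approximation scheme for every process in which the agent can wait, and for deterministic grid worlds with arbitrary unobserved regions. Unless $\mathrm P=\mathrm{NP}$, neither the slack in the constraint nor the dependence on $N$ can be removed, and the scheme cannot be made fully polynomial.

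## I. Introduction

An agent moves in a stochastic environment and must reach a target with a prescribed probability. An adversary sees the transitions made at some of the states and estimates their probabilities. The agent is restricted to stationary policies and wants one that tells the adversary as little as possible. This paper asks when such a policy can be computed efficiently.

Karabag, Ornik, and Topcu [1] model the environment by a Markov decision process (MDP) and derive an objective, the *expected total information*, from the Fisher information. Their main result is that an optimal stationary policy exists and solves one convex program, provided that every unobserved maximal end component is closed [1, Propositions 2 and 3]. This assumption is restrictive. It already fails if the agent can pause at an unobserved state, or step back and forth between two unobserved cells, before moving on to an observed one.

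Without the assumption, the agent can avoid leakage by abandoning the task inside an unobserved end component. A stationary policy cannot both remain forever at a state on some paths and pass through that state on others. The problem therefore contains a discrete choice, which [1, Algorithm 1] resolves by examining up to $2^{|S|}$ sets of states.

We show that, for accuracy $\varepsilon$, only $O(\varepsilon^{-3})$ places to remain have to be guessed. All other choices can be made by linear programming. The number of guesses does not depend on the size of the MDP, its transition probabilities, or the time needed to reach the target. We also prove hardness results that explain the form of this guarantee.

To our knowledge, the exhaustive search in [1] is the only previous algorithm for the general stationary problem. Related work on concealment optimizes other quantities, such as path entropy [2] or an observer's confidence about the task [3]. The discrete choice disappears if the agent has one bit of memory [1, Proposition 6]. Omidi et al. [4] likewise use a single random switch for reach-avoid problems and show that stationary policies can be much worse. Neither result approximates the best stationary policy. NP-hardness is known for deterministic stationary policies in constrained MDPs [5], [6], and for stationary policies when every subprocess is constrained [7]. Our policies are randomized and face a single constraint. The approximation schemes in [8], [9] concern finite horizons and policies that depend on time or history. Several of our tools are classical: flow constraints [10], mixing two adjacent Lagrangian solutions [11], [12], and combining Lagrangian rounding with partial enumeration [13]. In [13], the elements to be guessed are those of large weight. Here the weight of an end component depends on the policy and on all the other choices. The new ingredient is a coupling argument that nevertheless bounds the number of guesses.

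Sections II and III give the notation and the problem. Section IV presents the algorithm, and Section V gives the limits on approximation. Section VI contains an example and Section VII concludes. Appendix A collects basic facts, and Appendix B contains the proofs.

## II. Preliminaries

### A. Markov Decision Processes

An MDP $\mathcal M=(S,\mathcal A,\mathcal P,s_0)$ has a finite state set $S$, finite nonempty action sets $\mathcal A(s)$, rational transition probabilities $\mathcal P_{s,a,q}$, and initial state $s_0$. A stationary policy $\pi$ assigns a distribution over $\mathcal A(s)$ to each state $s$. We write $\mathcal P^\pi_{s,q}$ for the induced transition probabilities and $x^\pi_s$ for the expected number of visits to $s$.

Let $W\subseteq S$ be the set of observed states. An action at $s\in K$ is *inner* to $K$ if all its successors lie in $K$. A nonempty set $K\subseteq S\setminus W$ is an *unobserved end component* (UEC) if each of its states has an inner action and the inner actions make $K$ strongly connected. Using inner actions only, the agent can walk to any chosen state of $K$ in finite expected time.

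The maximal UECs (UMECs) are disjoint and can be computed in polynomial time [14]. A UMEC is *closed* if all its actions are inner, and *open* otherwise. Its non-inner actions are its *exits*. We denote the open UMECs by $C_1,\dots,C_k$ and the union of the closed ones by $Z$.

**Definition 1.** A *trap* is an inclusion-minimal UEC contained in an open UMEC. We write $N_i$ for the number of traps in $C_i$, and $N=\sum_iN_i$.

Assumption 1 of [1] says exactly that $N=0$.

### B. Transition Information

Following [1], the transition information at $w\in W$ and the expected total information are

$$
\iota^\pi_w=\Big(\sum_q\mathcal P^\pi_{w,q}(1-\mathcal P^\pi_{w,q})\Big)^{-1}\in[1,\infty],
\qquad
\mathcal I(\pi)=\sum_{w\in W}x^\pi_w\iota^\pi_w,
$$

with $0\cdot\infty=0$.

## III. Problem Statement

The target set $C_{reach}$ consists of absorbing unobserved states. Each of them is a closed UMEC by itself. Let $F(\pi)$ be the probability of never reaching $C_{reach}$. For a rational threshold $\nu\in[0,1]$, the permitted failure probability is $\phi=1-\nu$.

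**Problem 1** ([1]). Minimize $\mathcal I(\pi)$ over the stationary policies with $F(\pi)\le\phi$.

As in [1], we assume that the optimal value $\mathrm{OPT}$ is finite. The encoding length of the instance is $L$.

**Definition 2.** For $\alpha,\beta\ge1$, a stationary policy $\pi$ is *$(\alpha,\beta)$-optimal* if $\mathcal I(\pi)\le\alpha\,\mathrm{OPT}$ and $F(\pi)\le\beta\phi$.

**Example 1.** A *gate* is an observed state whose only action leads to each of two target states with probability $1/2$. Its transition information is $2$. Suppose that $s_0$ is unobserved and has two actions: wait, or move to a gate. Every stationary policy reaches the target with probability $0$ or $1$, so $\mathrm{OPT}=2$ for all $\nu>0$. An agent that could remember one coin toss would leak only $2\nu$. The optimum with memory can therefore be an arbitrarily weak lower bound on $\mathrm{OPT}$.

## IV. Synthesis of Near-Minimum-Information Policies

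We first describe the discrete choices, then round a relaxation of them, and finally branch where the rounding fails.

A *configuration* $\gamma$ assigns to each index $i\le k$ one of the following:

- the symbol $\ast$, meaning that $i$ is undecided;
- the empty set, meaning that the agent must leave $C_i$;
- a UEC $\gamma_i\subseteq C_i$, in which the agent remains once it enters.

It is *complete* if no index is undecided. An *extension* of $\gamma$ agrees with $\gamma$ on its decided indices. Put

$$
T_\gamma=Z\cup\bigcup_{\gamma_i\ne\ast}\gamma_i,\qquad U_\gamma=\bigcup_{\gamma_i=\ast}C_i .
$$

A *$\gamma$-flow from $s'$* is a nonnegative vector $y=(x,z)$ that satisfies

$$
\sum_a x_{s,a}+z_s-\sum_{q,a}x_{q,a}\mathcal P_{q,a,s}=\mathbf 1[s=s']\qquad(s\in S),
\tag{1}
$$

with $x_{s,a}=0$ for $s\in T_\gamma$ and $z_s=0$ for $s\notin T_\gamma\cup U_\gamma$. Flows start from $s_0$ unless stated otherwise. The failure probability of $y$ is $F(y)=\sum_{s\notin C_{reach}}z_s$. A flow of an extension of $\gamma$ is also a $\gamma$-flow. The fully undecided configuration corresponds to the relaxation with memory in [1].

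For $w\in W$ and nonzero $u\in\mathbb R_{\ge0}^{\mathcal A(w)}$, put $m(u)=\sum_au_a$ and $p_q=\sum_au_a\mathcal P_{w,a,q}/m(u)$. Define

$$
G_w(u)=m(u)\sum_qp_q(1-p_q),\qquad f_w(u)=\frac{m(u)^2}{G_w(u)},
$$

with $G_w(0)=f_w(0)=0$. The function $G_w$ is concave. The function $f_w$ is convex, since it is the perspective of the reciprocal of a nonnegative concave function [1, proof of Proposition 3]. It is also positively homogeneous and lower semicontinuous, and $f_w\ge m$. Let

$$
J^f(y)=\sum_{w\in W}f_w(x_{w,\cdot}),\qquad
V^f_\gamma(r)=\inf\{J^f(y): y\text{ is a }\gamma\text{-flow},\ F(y)\le r\}.
$$

**Proposition 1.** If $\gamma$ is complete, every $\gamma$-flow $y$ yields a stationary policy $\pi$ with $F(\pi)=F(y)$ and $\mathcal I(\pi)\le J^f(y)$. Moreover, $\mathrm{OPT}$ is attained and equals the minimum of $V^f_\gamma(\phi)$ over the $\prod_i(1+N_i)$ configurations whose entries are traps or empty. If $N=0$ or $\nu=1$, a single convex program suffices.

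To compute with exact rational numbers, we replace $f_w$ by a polyhedral function.

**Proposition 2.** For $\delta\in(0,1]$, one can construct in time $\mathrm{poly}(L,1/\delta)$ convex, positively homogeneous functions $c_w\ge f_w$, with $c_w(0)=0$, whose epigraphs are given as projections of rational polyhedra. Replacing $f_w$ by $c_w$ increases each $V^f_\gamma(\phi)$ by a factor of at most $1+\delta$.

From now on, $J$ and $V_\gamma$ denote the quantities above with $c_w$ in place of $f_w$. For $\lambda\ge0$, define

$$
h_{\gamma,\lambda}(s)=\min\{J(y)+\lambda F(y): y\text{ is a }\gamma\text{-flow from }s\}\in[0,\infty].
$$

Both $V_\gamma(r)$ and $h_{\gamma,\lambda}(s)$ are values of linear programs. The next proposition either rounds a configuration without loss or finds one component that obstructs the rounding.

**Proposition 3.** Let $r$ be rational and $V_\gamma(r)<\infty$. In polynomial time one can find $\lambda\ge0$ such that $h=h_{\gamma,\lambda}$ satisfies $V_\gamma(r)=h(s_0)-\lambda r$, together with one of the following.

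**(i)** A complete extension $\gamma'$ of $\gamma$ with $V_{\gamma'}(r)=V_\gamma(r)$.

**(ii)** An undecided index $i$, complete extensions $\gamma^-,\gamma^+$ of $\gamma$ that differ only in that $\gamma^-_i=\emptyset$ and $\gamma^+_i=C_i$, and $\gamma^\pm$-flows $y^\pm$ with

$$
J(y^\pm)+\lambda F(y^\pm)=h(s_0),\qquad F(y^-)<r<F(y^+).
$$

In case (ii), $h=\lambda$ on $C_i$ and $h_{\gamma^-,\lambda}=h$. Furthermore, $h_{\gamma',\lambda}=h$ for every $\gamma'$ obtained from $\gamma$ by deciding only the index $i$, in any way.

Let $1/\varepsilon$ be a positive integer. Apply Proposition 2 with $\delta=\varepsilon$, and set

$$
\phi_1=(1+\varepsilon/2)\phi,\qquad \phi_2=(1+\varepsilon)\phi,\qquad d=200\,\varepsilon^{-3}.
$$

**Algorithm 1.** Explore a tree of configurations whose root is fully undecided. At a node $\gamma$:

1. If $V_\gamma(\phi_1)=\infty$, discard the node.
2. Apply Proposition 3 with $r=\phi_1$. Record the one or two complete configurations that it returns.
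3. In case (ii), create a child by setting $\gamma_i=\emptyset$. If $\gamma$ contains fewer than $d$ traps, also create a child with $\gamma_i=K$ for each trap $K\subseteq C_i$.

Finally, select the recorded configuration $\gamma'$ with the least $V_{\gamma'}(\phi_2)$. Output the policy that Proposition 1 associates with a flow attaining this value.

**Theorem 4.** For every instance of Problem 1, given the list of its $N$ traps, Algorithm 1 returns a $((1+\varepsilon)^2,1+\varepsilon)$-optimal stationary policy after visiting at most $(k+1)(N+1)^d$ nodes. Consequently, for every $\varepsilon\in(0,1]$, a $(1+\varepsilon,1+\varepsilon)$-optimal stationary policy can be computed deterministically in time

$$
(N+1)^{O(\varepsilon^{-3})}\,\mathrm{poly}(L,1/\varepsilon).
$$

**Corollary 5.** For fixed $\varepsilon>0$, a $(1+\varepsilon,1+\varepsilon)$-optimal stationary policy can be computed in polynomial time on any class of instances whose traps have bounded size. This includes:

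- all MDPs in which every unobserved state has an action that stays at that state with probability one;
- all MDPs with deterministic actions in which every move from $s$ to $q$ has a reverse move from $q$ to $s$, for unobserved nonabsorbing $s$ and $q$.

The number and the sizes of the open UMECs are unrestricted in both cases.

## V. Bounds on the Approximation Ratio

The slack in the failure probability and the superpolynomial dependence on $1/\varepsilon$ are needed even for the simplest traps.

**Theorem 6.** Consider instances with one observed state in which every UMEC is a single state. Unless $\mathrm P=\mathrm{NP}$:

**(a)** for no constant $\alpha$ can an $(\alpha,1)$-optimal policy be computed in polynomial time;

**(b)** a $(1+\varepsilon,1+\varepsilon)$-optimal policy cannot be computed in time $\mathrm{poly}(L,1/\varepsilon)$.

In general $N$ can be exponential in $L$. The next result shows that the dependence on $N$ in Theorem 4 cannot be dropped, and locates the ratios that remain achievable without it.

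**Theorem 7.** Fix $\alpha,\beta\ge1$. If $1/\alpha+1/\beta<1$, an $(\alpha,\beta)$-optimal policy can be computed in polynomial time for every instance. If $1/\alpha+1/\beta>1$, this task is NP-hard, even with one observed state and one open UMEC.

## VI. Example

Consider a grid world with deterministic moves to adjacent cells, no waiting, and one unobserved $10\times10$ room surrounded by observed cells. The room is an open UMEC, so the convex program of [1] does not apply. The search in [1] ranges over at least $2^{100}$ sets.

The traps are the $180$ pairs of adjacent cells in the room. Proposition 1 therefore finds the exact optimum with $181$ convex programs. With $k$ separate rooms of this kind it uses $181^k$ programs, whereas the running time in Theorem 4 is polynomial in $k$ for fixed $\varepsilon$.

## VII. Conclusion

Closed unobserved end components are not needed for polynomial-time approximation of least inferable stationary policies. It is enough that the traps can be listed in polynomial time, provided that an arbitrarily small relative increase in the failure probability is accepted.

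The result concerns worst-case complexity. The exponent $200\,\varepsilon^{-3}$ has not been optimized and is too large for direct use. We do not know whether the exponent of $N$ can be made independent of $\varepsilon$. Theorem 7 also leaves the boundary $1/\alpha+1/\beta=1$ undecided.

## References

[1] M. O. Karabag, M. Ornik, and U. Topcu. Least inferable policies for Markov decision processes. arXiv:1809.06482, 2018.

[2] Y. Savas, M. Ornik, M. Cubuktepe, and U. Topcu. Entropy maximization for Markov decision processes under temporal logic constraints. arXiv:1807.03223, 2018.

[3] M. Hibbard, Y. Savas, Z. Xu, and U. Topcu. Minimizing the information leakage regarding high-level task specifications. arXiv:1911.09889, 2019.

[4] S. Omidi, M. Begum, M. Petrik, and S. Y. Yoon. Computing optimal non-stationary policies for the probabilistic reach-avoid problems. arXiv:2611.25517, 2026.

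[5] E. A. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research*, 25(1), 2000.

[6] F. Delgrange, J.-P. Katoen, T. Quatmann, and M. Randour. Simple strategies in multi-objective MDPs. In *TACAS*, 2020.

[7] J. Gan and D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.

[8] M. Khonji. A fully polynomial time approximation scheme for constrained MDPs and stochastic shortest path under local transitions. arXiv:2204.04780, 2022.

[9] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.

[10] K. Etessami, M. Kwiatkowska, M. Y. Vardi, and M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4(4), 2008.

[11] F. J. Beutler and K. W. Ross. Optimal policies for controlled Markov chains with a constraint. *Journal of Mathematical Analysis and Applications*, 112(1), 1985.

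[12] E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37(1), 2012.

[13] R. Ravi and M. X. Goemans. The constrained minimum spanning tree problem. In *SWAT*, 1996.

[14] C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[15] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

## Appendix A. Flows and Plans

A *move* at $s$ is a distribution $\mu$ over $\mathcal A(s)$. It costs $c_s(\mu)$, where $c_s=0$ for $s\notin W$. A move at an observed state costs at least $1$.

A *$\gamma$-plan* is a randomized, history-dependent rule that at each step either stops or makes a move. It must stop on $T_\gamma$, may stop on $U_\gamma$, and stops nowhere else. Its expected duration must be finite. For a plan, $J$ is the expected total cost and $F$ is the probability of stopping outside $C_{reach}$. Plans with memory are used only in the analysis.

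The following correspondence is standard; compare [10].

**Lemma 8.** Every $\gamma$-plan yields a $\gamma$-flow with the same $F$ and no larger $J$. Every $\gamma$-flow yields a stationary $\gamma$-plan with the same $F$ and no larger $J$. Both statements also hold for the costs $f_w$.

*Proof.* The expected action counts and the stopping probabilities of a plan satisfy (1). Jensen's inequality and homogeneity give the bound on $J$.

Conversely, let $(x,z)$ be a flow from $s'$ and put $n_s=\sum_ax_{s,a}+z_s$. Where $n_s>0$, stop with probability $z_s/n_s$, and otherwise make the move proportional to $x_{s,\cdot}$. Let $Q$ be the resulting substochastic matrix, with zero rows where $n_s=0$.

Equation (1) reads $n=e_{s'}+nQ$, where $e_{s'}$ is the unit row vector. The expected numbers of visits therefore satisfy $\hat n=\sum_{t\ge0}e_{s'}Q^t\le n$. Thus states with $n_s=0$ are never visited, the expected duration is finite, and the cost is at most $J(x,z)$. The stopping distribution is at most $z$ coordinatewise. Summing (1) gives $\sum_sz_s=1$, so it equals $z$. ∎

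Fix $\gamma$ and $\lambda$, and let $h=h_{\gamma,\lambda}$. By Lemma 8, $h(s)$ is also the minimum of $J+\lambda F$ over the $\gamma$-plans from $s$. When it is finite, we call a minimizer *optimal*. Making one move and continuing optimally, or stopping at once, gives

$$
\begin{aligned}
h(s)&\le c_s(\mu)+\sum_{a,q}\mu_a\mathcal P_{s,a,q}h(q) &&(s\notin T_\gamma),\\
h(s)&\le\lambda\,\mathbf 1[s\notin C_{reach}] &&(s\in T_\gamma\cup U_\gamma).
\end{aligned}
\tag{2}
$$

A move or stop is *tight* if equality holds in (2). Stops on $T_\gamma$ are tight.

A plan of finite cost visits only states where $h$ is finite. By telescoping, its value $J+\lambda F$ exceeds $h$ at its starting state by the expected sum of its slacks in (2). Hence *a plan from a state with finite $h$ is optimal if and only if, almost surely, all its moves and its stop are tight*.

The agent can walk for free between any two states of an undecided $C_i$. Thus $h$ has a constant value $h(C_i)\le\lambda$ there, and all inner actions are tight. If $h(C_i)<\lambda$, an optimal plan cannot stop in $C_i$, so $C_i$ has a tight exit.

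**Lemma 9.** Let $\gamma'$ extend $\gamma$. Suppose that, among the newly decided components, $\gamma'$ assigns $\emptyset$ only to those with a tight exit and assigns a UEC only to those with $h(C_i)=\lambda$. Then $h_{\gamma',\lambda}=h$.

*Proof.* Extending a configuration cannot decrease its value function, and each undecided component admits at least one of the two permitted decisions. We may therefore assume that $\gamma'$ is complete and prove only $h_{\gamma',\lambda}\le h$.

Every state $s\notin T_{\gamma'}$ with $h(s)<\infty$ has a tight move. If $s\in U_\gamma$, take an inner action. Otherwise, take the first move of an optimal plan. By convexity and (2), an average of tight moves is tight. We can thus choose at each such $s$ a tight move whose support contains the supports of all tight moves at $s$.

We claim that these moves lead to $T_{\gamma'}$ almost surely. If not, they have a recurrent class $R$ disjoint from $T_{\gamma'}$. By the choice of supports, $R$ is closed under all tight moves. Averaging the equalities in (2) over the stationary distribution of $R$ shows that the chosen moves on $R$ cost nothing. So $R$ has no observed state and is a UEC.

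An optimal $\gamma$-plan started in $R$ stays in $R$ and eventually stops. Hence $R$ meets an undecided $C_i$, and $R\subseteq C_i$ by maximality. All inner actions of $C_i$ are tight, so $R=C_i$. Since $R$ avoids $T_{\gamma'}$, we have $\gamma'_i=\emptyset$. Then $C_i$ has a tight exit, which contradicts the closedness of $R$.

The chosen moves therefore define a $\gamma'$-plan. Its moves and stops are tight, so it attains $h$. ∎

## Appendix B. Proofs

### Proof of Proposition 1

Let $\gamma$ be complete. The stationary plan of Lemma 8 stops exactly on $T_\gamma$. Extend it to a policy by using inner actions of the UECs that form $T_\gamma$, and arbitrary actions at the other unvisited states. The policy has the same failure probability as the plan. Since $f_w(\pi_{w,\cdot})=\iota^\pi_w$, its information is at most $J^f(y)$.

Conversely, let $\mathcal I(\pi)<\infty$. No reachable recurrent class of $\pi$ contains an observed state, so each is a UEC. If $C_i$ contains such a class, let $\gamma_i$ be a trap inside one of them. Otherwise let $\gamma_i=\emptyset$.

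Follow $\pi$ until it enters $Z$ or a recurrent class. If it enters a recurrent class in $C_i$, walk inside $C_i$ to $\gamma_i$. This is a $\gamma$-plan with failure probability $F(\pi)$ and $f$-cost $\mathcal I(\pi)$. Lemma 8 now gives the formula for $\mathrm{OPT}$.

The feasible flows project to a closed polyhedron in the coordinates $(x_{w,a})_{w\in W}$. On it, $J^f$ is lower semicontinuous and at least the sum of the coordinates. Every finite $V^f_\gamma(r)$ is therefore attained.

If $N=0$, there is only one configuration. If $\nu=1$, every feasible flow has $z$ supported on $C_{reach}$, so it is a flow of the configuration with all entries empty. ∎

### Proof of Proposition 2

Put $n=\lceil7/\delta\rceil$. Let $y^*$ attain $V=V^f_\gamma(\phi)$. We may assume $0<V<\infty$, since a flow with $J^f=0$ uses no observed state.

We first bound $G_w/m$ away from zero. Let $X$ be the polyhedron of $\gamma$-flows with $F\le\phi$ that vanish outside the support of $y^*$. Its vertices and suitably scaled extreme rays have encoding length $\mathrm{poly}(L)$ [15, Chapter 10]. Each coordinate in the support of $y^*$ is positive at a vertex, or at a vertex plus an extreme ray. Averaging one such point per coordinate gives $\bar y\in X$ of polynomial encoding length with the same support as $y^*$.

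Whether $G_w(u)$ is positive depends only on the support of $u$. Also, $V$ is at least the minimum of $\sum_w m(x_{w,\cdot})$ over $X$. This minimum is attained at a vertex, and it is positive because $V>0$. Hence there is an integer $\Lambda=2^{\mathrm{poly}(L)}$, depending only on $L$, such that

$$
1/\Lambda\le V\le J^f(\bar y)\le\Lambda,\qquad G_w(\bar x_{w,\cdot})\ge1/\Lambda\quad\text{whenever }x^*_{w,\cdot}\ne0 .
$$

Let $y=(1-t)y^*+t\bar y$ with $t=1/(n\Lambda^2)$. Convexity gives $J^f(y)\le(1+1/n)V$ and $m(x_{w,\cdot})\le J^f(y)\le\Lambda$. Concavity of $G_w$ then gives

$$
G_w(x_{w,\cdot})\ge\kappa\,m(x_{w,\cdot}),\qquad\kappa=1/(n\Lambda^4).
$$

Let $\psi$ interpolate $p(1-p)$ linearly at $0,1/n,\dots,1$. On a cell $[a,b]$, the error is

$$
(p-a)(b-p)\le\min(p,1-p)/n\le 2p(1-p)/n .
$$

Let $\chi$ interpolate $1/v$ linearly at the points $(1+1/n)^{-j}$, $j\ge0$, down to the first such point $\kappa'\le\kappa/2$. Put $\chi=\infty$ below $\kappa'$. Then $1/v\le\chi(v)\le(1+1/n)/v$ on $[\kappa',1]$. Define

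$$
c_w(u)=m(u)\,\chi\Big(\sum_q\psi(p_q)\Big),\qquad c_w(0)=0 .
$$

We have $c_w\ge f_w$ and

$$
J(y)\le\frac{(1+1/n)^2}{1-2/n}\,V\le(1+\delta)V .
$$

The function $\psi$ is concave, and $\chi$ is convex and nonincreasing. Write $m=m(u)$. Then $c_w(u)\le b$ holds exactly when there are numbers $v_q$ such that:

- $v_q\le m\,\psi_j(p_q)$ for every affine piece $\psi_j$ of $\psi$;
- $\sum_qv_q\ge\kappa'm$;
- $b\ge m\,\chi_j(\sum_qv_q/m)$ for every affine piece $\chi_j$ of $\chi$.

After expansion, these are $\mathrm{poly}(L,1/\delta)$ homogeneous linear inequalities in $(u,v,b)$ with coefficients of polynomial length. They also give the correct value at $u=0$. ∎

### Proof of Proposition 3

Linear programming duality gives $\lambda$, and $|S|$ further linear programs give $h$. Let $y$ attain $V_\gamma(r)$. By complementary slackness, $J(y)+\lambda F(y)=h(s_0)$, and $F(y)=r$ if $\lambda>0$.

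Divide the undecided components into three classes:

- $I_0$: there is no tight exit, and hence $h(C_i)=\lambda$;
- $I_1$: $h(C_i)<\lambda$, and hence there is a tight exit;
- $I_2$: $h(C_i)=\lambda$ and there is a tight exit.

Order $I_2$ and put $n=|I_2|$. For $0\le j\le n$, let $\gamma^{(j)}$ extend $\gamma$ by assigning the whole component to each member of $I_0$ and to the first $j$ members of $I_2$, and $\emptyset$ to the rest. By Lemma 9, $h_{\gamma^{(j)},\lambda}=h$.

The failure probabilities of the $\gamma^{(j)}$-flows with $J+\lambda F=h(s_0)$ therefore form a nonempty interval $[a_j,b_j]$. It can be computed by linear programming. We claim that

$$
a_0\le F(y)\le b_n. \tag{3}
$$

The plan associated with $y$ is optimal. It never leaves a component of $I_0$ and never stops in a component of $I_1$. Modify it to stop upon entering a component of $I_0$. Whenever it would stop in a component of $I_2$, continue with an optimal $\gamma^{(0)}$-plan instead. The result is a $\gamma^{(0)}$-plan with tight moves and stops. Only failing paths were changed, so $a_0\le F(y)$.

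Alternatively, stop the original plan upon entering a component of $I_0\cup I_2$. This is a $\gamma^{(n)}$-plan with tight moves and stops, and its failure probability is no smaller. This proves (3).

If $\lambda=0$, then $a_0\le r$ gives case (i) with $\gamma'=\gamma^{(0)}$. If $r\in[a_j,b_j]$ for some $j$, case (i) holds with $\gamma'=\gamma^{(j)}$.

Otherwise $F(y)=r$, and every interval lies strictly on one side of $r$. By (3), the first lies below $r$ and the last lies above it. Choose $j$ with $b_{j-1}<r<a_j$. Then $\gamma^-=\gamma^{(j-1)}$ and $\gamma^+=\gamma^{(j)}$ give case (ii). They differ at a member of $I_2$, so the remaining assertions follow from Lemma 9. ∎

### Proof of Theorem 4

A node is determined by its depth, which is at most $k$, and the sequence of at most $d$ traps chosen on the way to it. This gives the bound on the number of nodes. Each node requires polynomially many linear programs of size $\mathrm{poly}(L,1/\varepsilon)$.

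By Propositions 1 and 2, there is a complete configuration $\gamma^*$, whose entries are traps or empty, with

$$
V^*:=V_{\gamma^*}(\phi)\le(1+\varepsilon)\,\mathrm{OPT}.
$$

Put $B=(1+\varepsilon)V^*$. Call a complete configuration $\gamma'$ *good* if $V_{\gamma'}(\phi_2)\le B$. It suffices to prove that the algorithm records a good configuration.

Ignore the limit $d$ and follow the branch that agrees with $\gamma^*$. Every node $\gamma$ on it has $V_\gamma(\phi)\le V^*$, so none is discarded. The branch ends in case (i), which records a good configuration.

Consider the nodes $t=1,2,\dots$ of this branch that precede the first node to record a good configuration. All of them are in case (ii). Call such a node a *trap node* if $\gamma^*$ assigns a trap to the index on which it branches. We prove that there are at most $d$ trap nodes, so the algorithm reaches the node that records a good configuration. We may assume $\phi>0$, since case (ii) cannot occur for $r=0$.

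**Step 1: changes in the multiplier consume slack.** Let $\lambda_t,h_t,\gamma_t^\pm,y_t^\pm$ be the output of Proposition 3 at node $t$. Let $V_t$ be the function $V_\gamma$ of that node. Define

$$
\ell_t(r)=h_t(s_0)-\lambda_tr,\qquad g_t=B-\ell_t(\phi_1).
$$

We have $\ell_t\le V_t$, with equality at $\phi_1$, and $J(y_t^\pm)=\ell_t(F(y_t^\pm))$. In particular, $\ell_t(\phi)\le V^*$.

Since $F(y_t^-)<\phi_1$ and $\gamma_t^-$ is not good, $J(y_t^-)>B$. It follows that $\lambda_t>0$ and $F(y_t^-)<\phi$. Since $J(y_t^+)\le\ell_t(\phi_1)\le B$ and $\gamma_t^+$ is not good, $F(y_t^+)>\phi_2$. Both flows are flows of node $t$, so mixing them shows that $V_t=\ell_t$ on $[\phi,\phi_2]$.

We have $0\le\ell_t(\phi_1)<\ell_t(\phi)\le V^*$, and $g_t<J(y_t^-)-\ell_t(\phi_1)\le\lambda_t\phi_1$. Therefore

$$
0<\varepsilon V^*\le g_t\le B,\qquad g_t\le\lambda_t\phi_1. \tag{4}
$$

For consecutive nodes under consideration, $V_{t+1}\ge V_t$. The affine function $\ell_{t+1}-\ell_t$ is thus nonnegative on $[\phi,\phi_2]$. This interval has midpoint $\phi_1$ and half-length $\varepsilon\phi/2\ge\varepsilon\phi_1/3$. Hence

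$$
|\lambda_{t+1}-\lambda_t|\le\frac{3(g_t-g_{t+1})}{\varepsilon\phi_1}. \tag{5}
$$

**Step 2: blocks with nearly equal value functions.** By (4) and (5), $B/g_t$ is nondecreasing and lies in $[1,1+1/\varepsilon]$. Divide the nodes into at most $50\varepsilon^{-2}$ consecutive blocks, in each of which $B/g_t$ varies by at most $\varepsilon/50$.

Fix a block. Let $g$ and $g'$ be its least and greatest values of $g_t$, and let $\underline\lambda$ be its least multiplier. Then $g'-g\le\varepsilon gg'/(50B)$, and in particular $g'\le1.02g$. By (4), $g\le B$ and $g\le\underline\lambda\phi_1$. Summing (5) over consecutive pairs in the block gives

$$
\Delta:=\sum_t\Big|\ln\frac{\lambda_{t+1}}{\lambda_t}\Big|
\le\frac{3(g'-g)}{\varepsilon\phi_1\underline\lambda}
\le\frac{g^2}{16B\phi_1\underline\lambda}\le\frac1{16}.
$$

For each node of the block, (4) also gives

$$
h_t(s_0)=B-g_t+\lambda_t\phi_1\le\frac{B\lambda_t\phi_1}{g_t}\le\frac{e^\Delta B\underline\lambda\phi_1}{g}.
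$$

Since $(e^{4\Delta}-1)e^\Delta\le4\Delta e^{5\Delta}\le16\Delta$, the last two displays imply

$$
e^{4\Delta}h_t(s_0)\le h_t(s_0)+g_t. \tag{6}
$$

By the last assertion of Proposition 3, the configuration at node $t+1$ has value function $h_t$ at the multiplier $\lambda_t$. Because $J$ and $F$ are nonnegative, replacing $\lambda_t$ by $\lambda_{t+1}$ changes this function, at every state, by a factor between $1$ and $\lambda_{t+1}/\lambda_t$. Consequently, for nodes $t,t'$ of the block,

$$
h_t\le e^{\Delta(t,t')}h_{t'},\qquad\lambda_t\le e^{\Delta(t,t')}\lambda_{t'}, \tag{7}
$$

where $\Delta(t,t')\le\Delta$ is the part of the sum $\Delta$ between the two nodes. In particular, all $h_t$ in the block are finite on the same states.

**Step 3: one random path for the whole block.** Renumber the trap nodes of the block as $1,\dots,n$, in their order along the branch. Let $D_j$ be the component on which node $j$ branches, and put $T_j=T_{\gamma_j^-}$. Then $T_{\gamma_j^+}=T_j\cup D_j$. For $j<i$, both $\gamma_i^-$ and $\gamma_i^+$ assign a trap to $D_j$.

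Construct a random path $\omega$ from $s_0$ in $n$ legs. Leg $j$ starts where leg $j-1$ ended and follows an optimal plan for $(\gamma_j^-,\lambda_j)$ until that plan stops in $T_j$. Let $\sigma_j$ be the time at which leg $j$ ends, with $\sigma_0=0$.

The value function of $(\gamma_j^-,\lambda_j)$ is $h_j$. By (7), the required optimal plans exist, so $\omega$ is well defined and has finite expected length. Once $\omega$ reaches $C_{reach}$, all remaining legs are empty.

Define the stopping times

$$
\begin{aligned}
\theta_i^-&=\text{the first time that }\omega\text{ is in }T_i\cup D_1\cup\dots\cup D_{i-1},\\
\theta_i^+&=\text{the first time that }\omega\text{ is in }T_i\cup D_1\cup\dots\cup D_i .
\end{aligned}
$$

Then $\theta_i^+\le\theta_i^-\le\sigma_i$. Let $\tau_i^\pm$ be the plan that follows $\omega$ until $\theta_i^\pm$, then walks for free to the assigned trap if it is in some $D_j$ with $j<i$, and stops. It is a $\gamma_i^\pm$-plan. We claim that

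$$
J(\tau_i^\pm)\le\ell_i(F(\tau_i^\pm))+g_i. \tag{8}
$$

Let $\theta$ be either of the two stopping times. Write $\mathrm{cost}(\sigma)$ for the cost of $\omega$ up to time $\sigma$. For $j\le i$, put

$$
M_j=\mathbb E\big[\mathrm{cost}(\theta\wedge\sigma_j)+h_j(\omega_{\theta\wedge\sigma_j})\big].
$$

All moves of leg $j$ are tight for $h_j$. During that leg, the accumulated cost plus $h_j$ is therefore a martingale with bounded increments. By optional stopping, $M_j$ is unchanged if $\sigma_j$ is replaced by $\sigma_{j-1}$.

Thus $M_1=h_1(s_0)$, and (7) gives $M_j\le e^{\Delta(j-1,j)}M_{j-1}$. The exponents sum to at most $\Delta$, so

$$
\mathbb E[\mathrm{cost}(\theta)+h_i(\omega_\theta)]=M_i\le e^\Delta h_1(s_0)\le e^{2\Delta}h_i(s_0).
$$

On $T_i$, we have $h_i(s)=\lambda_i\mathbf 1[s\notin C_{reach}]$. On $D_j$ with $j\le i$, we have $h_j=\lambda_j$, so (7) gives $h_i\ge e^{-2\Delta}\lambda_i$. Therefore

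$$
J(\tau_i^\pm)+\lambda_iF(\tau_i^\pm)\le e^{2\Delta}M_i\le e^{4\Delta}h_i(s_0).
$$

Together with (6), this proves (8).

**Step 4: counting the trap nodes.** Regard $\tau_i^\pm$ as flows by Lemma 8. If $F(\tau_i^-)\ge\phi_1$, some mixture of $\tau_i^-$ and $y_i^-$ is a $\gamma_i^-$-flow with $F=\phi_1$. By (8), its cost is at most $\ell_i(\phi_1)+g_i=B$, so $\gamma_i^-$ would be good.

Likewise, if $F(\tau_i^+)\le\phi_2$, some mixture of $\tau_i^+$ and $y_i^+$ is a $\gamma_i^+$-flow with $F=\phi_2$ and cost at most $\ell_i(\phi_2)+g_i\le B$. Neither configuration is good, so

$$
F(\tau_i^-)<\phi_1,\qquad F(\tau_i^+)>\phi_2 .
$$

Let $E_i$ be the event, on the common path $\omega$, that $\tau_i^-$ reaches the target and $\tau_i^+$ does not. Then $\Pr(E_i)>\phi_2-\phi_1=\varepsilon\phi/2$.

On $E_i$, the path $\omega$ visits $D_i$ and ends in $C_{reach}$ without visiting $D_1,\dots,D_{i-1}$. The events $E_i$ are therefore disjoint. For $i<n$, the plan $\tau_n^-$ fails on $E_i$, because $\omega$ visits $D_i$ before the target. Hence

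$$
(n-1)\,\frac{\varepsilon\phi}{2}\le F(\tau_n^-)<\Big(1+\frac\varepsilon2\Big)\phi ,
$$

and $n\le2+2/\varepsilon\le4/\varepsilon$.

There are at most $50\varepsilon^{-2}$ blocks, and so at most $200\varepsilon^{-3}=d$ trap nodes. The algorithm thus records a good configuration. Its output satisfies $\mathcal I(\pi)\le B\le(1+\varepsilon)^2\mathrm{OPT}$ and $F(\pi)\le(1+\varepsilon)\phi$. For the last statement of the theorem, run the algorithm with parameter $1/\lceil3/\varepsilon\rceil$. ∎

### Proof of Corollary 5

If every trap has at most $b$ states, the traps can be listed by testing the $O(|S|^b)$ sets of at most $b$ states. If the agent can wait, each unobserved state is a UEC, so $b=1$.

In the deterministic reversible case, every trap contains an inner move from some $s$ to some $q$. Neither state is absorbing, since both lie in an open UMEC. Then $\{s,q\}$ is a UEC, so $b\le2$. ∎

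### Proof of Theorem 6

In both reductions, the only observed state is a gate (Example 1), and the targets can be reached only through it. Thus $\mathcal I(\pi)=2R$, where $R=1-F(\pi)$ can be computed from $\pi$ in polynomial time.

Certain *choice states* have the actions *wait* and *go*, and all other states have one action. Unassigned probability leads to an absorbing unobserved sink. Apart from self-loops the MDPs are acyclic, so all UMECs are single states. The value $R$ depends only on the set $Y$ of choice states at which *go* has positive probability. In both reductions, always choosing *go* is feasible, so $\mathrm{OPT}$ is finite.

**(a)** Take a formula with $n$ clauses of three literals each. Fix a rational $0<\theta\le1/3$ with $\theta<1/\alpha$, and put $\kappa=1/(3n)$. Create states $v_1=s_0,v_2,\dots,v_n$, a gate $v_{n+1}$, and a choice state for each literal occurrence.

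From $v_j$, the agent moves to each occurrence in clause $j$ with probability $\theta$. At such an occurrence, *go* leads to $v_{j+1}$ with probability $\kappa$. It also leads, with probability $\kappa$ each, to the complementary occurrences in later clauses. Call the latter transitions *shortcuts*. Set $\nu=(\theta\kappa)^n$.

If the formula is satisfiable, let $Y$ contain one true occurrence per clause. Then $R=\nu$, so $\mathrm{OPT}=2\nu$.

Suppose that it is unsatisfiable and $R>0$. A successful path without shortcuts passes through one member of $Y$ in each clause. Two of these are complementary, so there is also a successful path with a shortcut. The probability of such a path has at most $n$ factors $\kappa$ and at most $n-1$ factors $\theta$. Hence $R\ge\nu/\theta>\alpha\nu$.

An $(\alpha,1)$-optimal policy therefore has $R\le\alpha\nu$ exactly when the formula is satisfiable.

**(b)** Take a graph on $\{1,\dots,n\}$ and an integer $1\le b\le n$. Put $\theta=1/(4n^2)$ and $\nu=b/(2n)$. The vertices are the choice states, and $s_0$ leads to a uniformly random vertex. At a vertex, *go* leads to the gate with probability $1/2$ and to each higher-numbered neighbor with probability $\theta$. Then

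$$
2nR=|Y|+\sum_{j\ge1}\theta^je_j(Y),
$$

where $e_j(Y)\le n^{j+1}$ counts the increasing paths with $j$ edges in the subgraph induced by $Y$.

The sum is at most $1/3$. It is zero if $Y$ is independent, and at least $\theta$ otherwise. So $R=\nu$ if $Y$ is an independent set of size $b$, and $|R-\nu|\ge\theta/(2n)$ in every other case.

If such an independent set exists, then $\mathrm{OPT}=2\nu$, and every $(1+\varepsilon,1+\varepsilon)$-optimal policy has $|R-\nu|\le\varepsilon$. With $\varepsilon=1/(16n^3)$, its set $Y$ must be independent of size $b$. An algorithm running in time $\mathrm{poly}(L,1/\varepsilon)$ would thus decide Independent Set in polynomial time. ∎

### Proof of Theorem 7

Suppose that $1/\alpha+1/\beta<1$. Apply Proposition 2 with a constant $\delta$ such that $1+\delta\le\alpha(1-1/\beta)$. Apply Proposition 3 to the fully undecided configuration $\gamma$ with $r=\phi$, and note that $V:=V_\gamma(\phi)\le(1+\delta)\mathrm{OPT}$. Case (i) gives an $(\alpha,1)$-optimal policy. In case (ii), there is $\rho\in(0,1)$ with

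$$
\phi=(1-\rho)F(y^-)+\rho F(y^+),\qquad V=(1-\rho)J(y^-)+\rho J(y^+).
$$

If $\rho\ge1/\beta$, then $F(y^+)\le\beta\phi$, and $J(y^+)\le V$ because $F(y^+)>\phi$. Otherwise $J(y^-)\le V/(1-1/\beta)\le\alpha\,\mathrm{OPT}$ and $F(y^-)<\phi$. Proposition 1 turns the appropriate flow into an $(\alpha,\beta)$-optimal policy.

Now suppose that $1/\alpha+1/\beta>1$, and fix a rational $\nu$ with $1-1/\beta<\nu<1/\alpha$. Given a 3-CNF formula on $n$ variables, create $s_0$, states $v_1,\dots,v_n$, a gate $v_{n+1}$, a hub, and one state for each literal and each clause. Only the gate is observed. The transitions are as follows.

- At $s_0$, the agent chooses $v_1$ or the hub.
- At $v_i$ with $i\le n$, it chooses one of the two literals of variable $i$.
- At a literal of variable $i$, it chooses $v_{i+1}$ or the hub.
- The hub leads to a uniformly random clause.
- At a clause, the agent chooses one of its literals.

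Apart from the loops at the targets, every cycle contains the hub, so there is one open UMEC. Again $\mathcal I(\pi)=2R$, and $\mathrm{OPT}\le2$.

Suppose that the formula has a satisfying assignment. Let each clause choose a true literal, and send the true literals to the hub. Let each $v_i$ choose its false literal, and send that literal to $v_{i+1}$. Choosing $v_1$ with probability $\nu$ at $s_0$ gives $R=\nu$, so $\mathrm{OPT}=2\nu$. Every $(\alpha,\beta)$-optimal policy then satisfies

$$
0<1-\beta(1-\nu)\le R\le\alpha\nu<1 .
$$

Conversely, suppose that some stationary policy has $0<R<1$. It has a recurrent class other than the targets. This class contains the hub, hence every clause, and hence a literal of every clause. A successful path avoids the class and in particular the hub, so it passes through one literal of each variable. Declare the literals on this path false. Every literal in the recurrent class is then true, and the formula is satisfied.

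An $(\alpha,\beta)$-optimal policy therefore has $0<R<1$ exactly when the formula is satisfiable. ∎
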